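# Learning a Ground Truth Ranking in Every Neutral Equilibrium When Voters Occasionally Lapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elections in which agents hold independent noisy estimates of a ground truth ranking of $m$ alternatives and want the outcome to be correct. Under Mallows noise with a fixed parameter, sincere $k$-approval voting is known to need exponentially many agents for every $k$. We show that strategic agents overcome this obstacle on their own, under two assumptions. Strategies are *neutral*, i.e., they ignore the names of the alternatives, and every agent *lapses* into a uniformly random opinion with some probability $\eta>0$. Then *every* Nash equilibrium of $k$-approval voting recovers the ground truth with high probability from a number of agents that is polynomial in $m$ and $1/\eta$. This holds even if only a small constant fraction of the agents is strategic and the rest are sincere. The result follows from a general theorem. In particular, for any common noise model with lapses, if some way of casting approval votes reaches accuracy 98% with $n_0$ agents, then every neutral equilibrium of plurality, $k$-approval, approval, or Borda voting does so with $\mathrm{poly}(n_0,m,1/\eta)$ strategic agents.

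## 1 Introduction

How many votes does it take to learn the truth? In the approach to social choice that goes back to Condorcet (see [Young, 1988]), the alternatives have an objective ranking and each agent observes a noisy version of it. A voting rule is then judged by its *sample complexity*, the number of agents it needs in order to return the ground truth with high probability.

By this measure, familiar rules differ enormously. Under the noise model of Mallows [1957], Caragiannis *et al.* [2016] showed that plurality needs a number of agents that is exponential in the number $m$ of alternatives. Caragiannis and Micha [2017] extended this to $k$-approval voting for every $k$. They also found a remedy: if the organizer tells each agent to approve a random number of alternatives, polynomially many agents suffice. Garg *et al.* [2019] refined such comparisons using large deviation rates.

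These results assume that agents vote as instructed. An agent who cares about the outcome may prefer not to [Austen-Smith and Banks, 1996]. In $k$-approval voting, her approval of an obviously good alternative is wasted, while it could help to order two alternatives that nobody else approves. Will agents who reason in this way repair the rule, or can they get stuck?

The *best* equilibrium is fairly well understood. When agents share an objective, an optimal strategy profile is an equilibrium [McLennan, 1998]. Chierichetti and Kleinberg [2014] designed randomized strategies with which plurality identifies a correct alternative from polynomially many votes. Goertz and Maniquet [2011], Ahn and Oliveros [2016], and Barelli *et al.* [2022] study when accurate equilibria exist in large elections. But an organizer cannot choose which equilibrium is played. The guarantees for *all* equilibria that we know of concern two alternatives [Feddersen and Pesendorfer, 1997], two alternatives and coalitional deviations [Han *et al.*, 2023], or special three-candidate settings [Bouton and Castanheira, 2012].

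In this paper, we bound the sample complexity of the *worst* equilibrium, for any number of alternatives, under two assumptions. First, strategies are neutral: an agent may approve her third and seventh choices, but she may not favour an alternative because of its name. This is a standard way to model agents who lack common labels [Crawford and Haller, 1990]; Chen *et al.* [2026] use it for eliciting rankings. Second, each agent's opinion is uniformly random with probability $\eta>0$. Such lapses play a role similar to the recording errors of Laslier [2009].

In Section 3, we observe that sincere $k$-approval voting remains exponentially slow under these assumptions, and that neither assumption can simply be dropped. Section 4 contains our main result. If the strategic agents' opinions are informative, and the remaining agents do not mislead on average, then every equilibrium is accurate once the number of agents exceeds a polynomial threshold. Agents may have different noise models, and equilibria may be mixed or asymmetric. To our knowledge, this is the first polynomial sample complexity bound that holds for all neutral equilibria with many alternatives.

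In Section 5, we draw three consequences in this setting. A small strategic minority makes the Mallows sample complexity of $k$-approval polynomial. For identical agents, the worst equilibrium of any of our voting formats is polynomially comparable to the best use of any other. And greedy best responses reach high accuracy in polynomially many steps. We conclude in Section 6 with a variant that does not assume neutrality, and with open problems.

## 2 Preliminaries

There are $n$ agents and $m\ge2$ alternatives. In the analysis, $a_i$ denotes the alternative ranked $i$-th in the unknown ground truth.

**Opinions.** The noise model of agent $\ell$ is a distribution $P_\ell$ over permutations of $[m]$. Independently of the other agents, $\pi_\ell$ is drawn from $P_\ell$, and her *opinion* is the ranking that has $a_i$ at position $\pi_\ell(i)$. She observes only her opinion. In the Mallows model with parameter $p\in(1/2,1)$, the probability of $\pi$ is proportional to $\phi^{\mathrm{inv}(\pi)}$, where $\phi=(1-p)/p$ and $\mathrm{inv}$ counts inversions.

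The agents have *lapse rate* $\eta\in(0,1/2]$ if $P_\ell(\pi)\ge\eta/m!$ for all $\ell$ and $\pi$. Equivalently, with probability $\eta$ an agent *lapses*, without noticing, and her opinion is uniformly random.

**Formats.** A *format* is a non-empty set $B\subseteq\{0,\dots,q\}^m$ of permitted votes. We require that $B$ is closed under permuting coordinates and that every vector in $B$ has two entries that differ by exactly 1. Examples with $q=1$ are $k$-approval for $k\in[m-1]$ (plurality is $k=1$) and approval of any non-empty proper subset. Borda is an example with $q=m-1$. The outcome sorts the alternatives by total score and breaks ties uniformly at random.

**Strategies.** A (neutral) *strategy* is a distribution over $B$. The agent draws $x$ from it and gives $x_r$ points to the alternative at position $r$ of her opinion. So her vote $v_\ell$ gives $v_\ell(i)=x_{\pi_\ell(i)}$ points to $a_i$. A strategy is *sincere* if $x$ is always non-increasing. The *tally* is $T=\sum_\ell v_\ell$.

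**Accuracy and equilibria.** A *goal* is a non-empty set $\Gamma$ of pairs $(i,j)$ with $i<j$. The outcome is correct if it has $a_i$ above $a_j$ for all $(i,j)\in\Gamma$. This covers learning the whole ranking, the best alternative, or the best set of a given size. Let $F(z)$ be the probability, over tie-breaking, that tally $z$ gives a correct outcome. The *accuracy* of a strategy profile is $U=\mathbb E[F(T)]$.

The agents in a set $S$ are *strategic* and maximize $U$. The others use fixed strategies. An *equilibrium* is a profile in which no strategic agent can increase $U$ by changing her strategy. Equilibria exist, since any profile that maximizes $U$ is one.

**Margin.** The agents have *margin* $\gamma\in(0,1]$ if there are vectors $w^\ell\in[0,1]^m$, for $\ell\in S$, such that every $(i,j)\in\Gamma$ satisfies
$$\sum_{\ell\in S}\mathbb E\big[w^\ell_{\pi_\ell(i)}-w^\ell_{\pi_\ell(j)}\big]\ge\gamma n
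\qquad\text{and}\qquad
\sum_{\ell\notin S}\mathbb E\big[v_\ell(i)-v_\ell(j)\big]\ge0 .$$
The first condition concerns only opinions, not the strategies that are played. It implies $|S|\ge\gamma n$.

Finally, define $g(z)=\min_{(i,j)\in\Gamma}(z_i-z_j)$. This function is positively homogeneous and superadditive, hence concave. We have $F(z)=1$ if $g(z)>0$, and $F(z)=0$ if $g(z)<0$. If $Z$ is a sum of $n$ independent random vectors from $B$, the inequality of Hoeffding [1963] and the union bound give
$$\Pr[g(Z)\le g(\mathbb EZ)-r]\le m^2\exp\Big(-\frac{r^2}{2q^2n}\Big)\qquad\text{for } r\ge0. \tag{1}$$

## 3 Three Ways to Miss the Ground Truth

Lapses alone do not help sincere agents. The next statement is a direct adaptation of the lower bound of Caragiannis and Micha [2017].

**Proposition 1.** *Suppose that each opinion is uniform with probability $\eta$ and Mallows with parameter $p$ otherwise. If $n\le\frac14\phi^{1-m/2}$, then for every $k\in[m-1]$, sincere $k$-approval voting returns the ground truth ranking with probability at most $3/4$.*

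*Proof.* By inequality (1) in Lemma 1 of that paper, a Mallows $k$-approval vote contains $a_{m-1}$ or $a_m$ with probability at most $2\phi^{m-1-k}$. So, for $k\le m/2$, with probability at least $1/2$ only lapsing agents approve either of them. Given this event, their two orders are equally likely in the outcome. For $k>m/2$, reverse all rankings and apply the same argument to the disapproved sets and to $a_1,a_2$. ∎

Without lapses, the general theorem below would fail. Let $n\ge3$ noiseless agents each cast a plurality vote for her last choice. The accuracy for learning the ranking is zero, and no single agent can change it.

Without neutrality, it would fail as well. If $n\ge3$ agents cast a plurality vote for the same named alternative, whatever their opinions, then none of them can change the winner.

## 4 Every Neutral Equilibrium Has Polynomial Sample Complexity

We now show that our two assumptions together exclude all bad equilibria. Throughout, we write
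$$M=\frac{q^4m^6}{\eta\gamma^2}.$$

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for every format and every goal. Suppose that $n\ge C_0M^9$ agents have lapse rate $\eta$ and margin $\gamma$. Then every equilibrium in neutral strategies has accuracy at least*
$$1-\exp(-c_0n/M^2).$$
*Moreover, in every profile whose accuracy $U$ is below this bound, some strategic agent can increase the accuracy by at least $\min\{U,1-U\}/n>0$.*

It is easy to see that the strategic agents could succeed by changing their strategies together. The difficulty is that $U$ is not concave, so a joint improvement need not imply a unilateral one.

We distinguish two regimes. If success is exponentially unlikely, the votes are systematically wrong, and an entropy argument shows that some agent would do better by voting at random. Otherwise, we use the lapses to show that $U$ responds almost linearly to small shifts of the tally. The sum of the unilateral gains is then proportional to the gain from one small joint step. This step wins close elections, and an isoperimetric inequality shows that close elections are frequent enough.

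### 4.1 Two Deviations

For $x\in B$ and $w\in[0,1]^m$, the *$w$-shuffle* of $x$ is the following random rearrangement $x'$. Fix two entries of $x$ with values $d$ and $d+1$, and choose a pair of coordinates $\{i,j\}$ uniformly at random. Toss a coin: with probability $(1+w_i-w_j)/2$ put $d+1$ at $i$ and $d$ at $j$, and otherwise do the opposite. Place the remaining entries uniformly at random.

The $0$-shuffle is a uniformly random rearrangement. Compared with it, the $w$-shuffle increases $\mathbb E[x'_i]$ by $\binom m2^{-1}\sum_{j}(w_i-w_j)/2$. Hence,
$$\mathbb E[x'_i-x'_j]=\frac{w_i-w_j}{m-1}. \tag{2}$$

Fix a strategy profile. In the *blind deviation*, a strategic agent $\ell$ replaces the vector $x$ drawn from her strategy by its $0$-shuffle. In the *informed deviation*, she replaces it by its $w^\ell$-shuffle, and we call the resulting vote $v^*_\ell$. Set $v^*_\ell=v_\ell$ for $\ell\notin S$, and let $T^*=\sum_\ell v^*_\ell$.

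Let $I_\ell$ indicate that agent $\ell$ lapses. Given a lapse, both $v_\ell$ and $v^*_\ell$ are uniform rearrangements of $x$, so we couple them to be equal. The proofs use only the following properties.

- **(P1)** The triples $(I_\ell,v_\ell,v_\ell^*)$ are independent, $\Pr[I_\ell=1]=\eta$, and $v^*_\ell$ is a rearrangement of $v_\ell$.
- **(P2)** Given $I_\ell=1$, we have $v_\ell=v^*_\ell$, and the distribution of this vote is invariant under permuting coordinates. The blind deviation produces a vote with this same distribution.
- **(P3)** We have $|S|\ge\gamma n$, $g(\sum_{\ell\notin S}\mathbb Ev_\ell)\ge0$, and $g(\mathbb ET^*)\ge\gamma n/m$.

The last inequality follows from (2) and the definition of the margin.

All agents may lapse and cast votes that are non-increasing in the true rank, and ties may then be broken correctly. Therefore, every profile satisfies
$$U\ge(\eta/m!)^{n+1}>0. \tag{3}$$

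### 4.2 When Success Is Exponentially Unlikely

We write $D(\cdot\|\cdot)$ for relative entropy. The first step of the next proof, conditioning a product measure on a convex event, follows Csiszár [1984].

**Lemma 1.** *Let $\lambda\in(0,1]$, and suppose that $U\le e^{-\lambda n}$ and*
$$n\ge\frac{2^{10}q^2m^4}{\eta^2\gamma^2\lambda^3}\ln\frac{16m^2}{\eta\lambda}.$$
*Then the blind deviation of some strategic agent gives accuracy more than $(1+\lambda/8)U$.*

*Proof.* Suppose not, and let $L=\ln(1/U)\ge\lambda n$. Let $\mu_\ell$ be the distribution of $(I_\ell,v_\ell)$ and let $\mu$ be the product of the $\mu_\ell$. Let $\nu$ be the distribution with density $F(T)/U$ with respect to $\mu$, and let $\nu_\ell$ be its marginals. Since $\mu$ is a product and $F\le1$,
$$\sum_\ell D(\nu_\ell\|\mu_\ell)\le D(\nu\|\mu)\le L. \tag{4}$$
Under $\nu$ we always have $g(T)\ge0$, so $g(\mathbb E_\nu T)\ge0$ by concavity.

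By (P2), the blind deviation of agent $\ell$ gives accuracy $\mathbb E[F(T)\mid I_\ell=1]=U\nu_\ell(I_\ell=1)/\eta$. Our assumption therefore says that
$$\nu_\ell(I_\ell=1)/\eta\le1+\lambda/8\qquad\text{for all }\ell\in S. \tag{5}$$

We will construct a distribution that almost always succeeds and is too close to $\mu$. Set $t=\eta\lambda/8$ and $\delta=\sqrt{\lambda/8}$. Let $\rho_\ell$ be $\mu_\ell$ conditioned on a lapse. Obtain $\rho'_\ell$ from $\rho_\ell$ by applying the $w$-shuffle to the vote, where $w_i=\delta(m-i)/(m-1)$.

The $0$-shuffle preserves $\rho_\ell$, and it differs from the $w$-shuffle in a single coin, whose probability moves from $1/2$ by at most $\delta/2$. Hence $D(\rho'_\ell\|\rho_\ell)\le\delta^2$. By (2), the mean vote under $\rho'_\ell$ has $g\ge\delta/m^2$.

Let $Q$ be the product of the distributions
$$Q_\ell=\begin{cases}(1-t)\nu_\ell+t\rho'_\ell&\text{if }\ell\in S,\\ (1-t)\nu_\ell+t\mu_\ell&\text{if }\ell\notin S.\end{cases}$$
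For $\ell\notin S$, convexity gives $D(Q_\ell\|\mu_\ell)\le(1-t)D(\nu_\ell\|\mu_\ell)$. For $\ell\in S$, let $\mu'_\ell=(1-t)\mu_\ell+t\rho_\ell$, which has density $1+t(I_\ell/\eta-1)$ with respect to $\mu_\ell$. Joint convexity of relative entropy, the bound $\ln(1+z)\le z$, and (5) give
$$\begin{aligned}
D(Q_\ell\|\mu_\ell)&=D(Q_\ell\|\mu'_\ell)+\mathbb E_{Q_\ell}\ln\big(1+t(I_\ell/\eta-1)\big)\\
&\le(1-t)D(\nu_\ell\|\mu_\ell)+t\delta^2+t(\lambda/8+t/\eta).
\end{aligned}$$
Summing over the agents and using (4), we obtain
$$D(Q\|\mu)\le(1-t)L+3t\lambda n/8. \tag{6}$$

On the other hand, superadditivity and (P3) give $g(\mathbb E_QT)\ge t\delta\gamma n/m^2$. By (1) and the bound on $n$,
$$Q(g(T)\le0)\le m^2\exp\Big(-\frac{\eta^2\gamma^2\lambda^3n}{2^{10}q^2m^4}\Big)\le\frac t2 .$$
So the event $g(T)>0$ has probability at least $1-t/2$ under $Q$ and at most $U$ under $\mu$. The data processing inequality gives $D(Q\|\mu)\ge(1-t/2)L-1$.

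Together with (6) and $L\ge\lambda n$, this implies $t\lambda n/8\le1$, i.e., $n\le64/(\eta\lambda^2)$. This contradicts the bound on $n$. ∎

### 4.3 When Neither Success nor Failure Is Exponentially Unlikely

In this subsection, we set $u=\min\{U,1-U\}$, assume $u>0$, and let $L=\ln(1/u)$. We call the election *close* if $|g(T)|\le2q$.

The next lemma applies an isoperimetric inequality of Bobkov and Götze [1999]. We include the short proof of that inequality for completeness.

**Lemma 2.** *For an absolute constant $c_1>0$, the election is close with probability at least $c_1u\sqrt{L/n}$.*

*Proof.* Let $J=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. We use the standard facts that $J$ is concave, symmetric about $1/2$, at most 1, and zero at $0$ and $1$, that $J''=-1/J$, and that $J(u)=\Omega(u\sqrt{\ln(1/u)})$ for $u\le1/2$.

Let $X$ take values in $[0,1]$ and have mean $z\in(0,1)$. Concavity gives $J(z+r(X-z))\ge(1-r)J(z)$ for $r\in[0,1]$. Taylor's formula with integral remainder then yields
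$$J(X)\ge J(z)+J'(z)(X-z)-(X-z)^2/J(z).$$
Thus $0\le J(z)-\mathbb EJ(X)\le\operatorname{Var}(X)/J(z)$. Multiplying by $J(z)+\mathbb EJ(X)\le2J(z)$, we get
$$J(\mathbb EX)^2\le(\mathbb EJ(X))^2+2\operatorname{Var}(X). \tag{7}$$
This is trivially true for $z\in\{0,1\}$ too.

Now let $f$ be a $[0,1]$-valued function of $n$ independent variables, and let $\mathbb E_\ell$ and $\operatorname{Var}_\ell$ refer to the $\ell$-th variable alone. By induction on $n$,
$$J(\mathbb Ef)\le\mathbb E\sqrt{J(f)^2+2\textstyle\sum_\ell\operatorname{Var}_\ell f}.$$
Indeed, apply the induction hypothesis to $\mathbb E_nf$, bound $J(\mathbb E_nf)^2$ by (7), and use $\sqrt{\operatorname{Var}_\ell\mathbb E_nf}\le\mathbb E_n\sqrt{\operatorname{Var}_\ell f}$. Convexity of the Euclidean norm then moves $\mathbb E_n$ outside the square root.

Take $f=F(T)$. Replacing one vote changes $g(T)$ by at most $2q$, so the integrand vanishes unless the election is close. It never exceeds $\sqrt{1+n/2}$, and the lemma follows. ∎

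Next, we isolate the randomness that makes the accuracy smooth. By (P2), we may generate the vote of a lapsing agent as a $0$-shuffle. For $i<m$, say that an agent has *type $i$* if she lapses and the pair chosen in her shuffle is $\{i,m\}$.

Let $R=\lfloor\eta n/m^2\rfloor$, and let $\mathcal A$ be the event that every type has at least $R$ agents. The expected number of agents of each type is at least $2R$, so the Chernoff bound gives $\Pr[\mathcal A^c]\le me^{-R/4}$.

When $\mathcal A$ occurs, we hide the fair coins of the first $R$ agents of each type. Let $\mathcal H$ consist of all the remaining randomness, together with an independent variable $\chi$ that is uniform on $[0,1)$. Given $\mathcal H$, on $\mathcal A$ we have
$$T=T_0+\sum_{i<m}\xi_i(e_i-e_m),$$
where $T_0$ is fixed, the $e_i$ are the unit vectors, and the $\xi_i$ are independent $\mathrm{Binomial}(R,1/2)$ variables.

A *shift* is a random integer vector that is determined by $\mathcal H$ and whose coordinates sum to zero.

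**Lemma 3.** *Let $K=2\ln(mn/u)$ and suppose that $K\le R/256$. There is a bounded random vector $\Theta$, not depending on $\chi$, with the following property. If $Y\ge1$ and $Y^2K\le R/256$, then every shift $y$ with $\|y\|_1\le Y$ satisfies*
$$\big|\mathbb EF(T+y)-U-\mathbb E\langle\Theta,y\rangle\big|\le C_1u\,Y^2K/R,$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $G=F$ if $U\le1/2$ and $G=1-F$ otherwise, so that $\mathbb EG(T)=u$. Call $z\in\mathbb Z^{m-1}$ *typical* if $|z_i-R/2|\le\sqrt{RK}$ for all $i$. Let $\mathcal T$ be the event that $\mathcal A$ occurs and $\xi$ is typical.

Adding $y$ to $T$ amounts to adding $y_i$ to $\xi_i$ for each $i<m$. Since $Y\le\sqrt{RK}/2$, Hoeffding's inequality shows that $\xi$ and its shifted version are each atypical with conditional probability at most $2me^{-K/2}=2u/n$. Also, $\Pr[\mathcal A^c]\le u/n$.

Let $f$ be the probability mass function of $\mathrm{Binomial}(R,1/2)$. For typical $z$, define $\theta_i(z)=\ln\frac{z_i}{R-z_i}$ for $i<m$ and $\theta_m(z)=0$. Then $\theta_i(z)=O(\sqrt{K/R})$. Every integer $r$ within distance $Y$ of $z_i$ lies in $[3R/8,5R/8]$, and so
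$$\ln\frac{f(r-1)}{f(r)}=\ln\frac r{R-r+1}=\theta_i(z)+O(Y/R).$$
Multiplying such ratios and using $Y^2K/R\le1$, we obtain
$$\prod_{i<m}\frac{f(z_i-y_i)}{f(z_i)}=\exp\big(\langle\theta(z),y\rangle+O(Y^2/R)\big)=1+\langle\theta(z),y\rangle+O(Y^2K/R).$$

Given $\mathcal H$, the shifted version of $\xi$ equals $z$ with probability $\prod_{i<m}f(z_i-y_i)$. Summing over typical $z$ and then averaging over $\mathcal H$ gives
$$\mathbb EG(T+y)=\mathbb E\Big[\mathbf 1_{\mathcal T}\,G(T)\big(1+\langle\theta(\xi),y\rangle+O(Y^2K/R)\big)\Big]+O(u/n).$$
We have $\mathbb E[\mathbf 1_{\mathcal T}G(T)]=u-O(u/n)$ and $1/n\le Y^2K/R$. So the lemma holds with $\Theta=\pm\mathbf 1_{\mathcal T}G(T)\theta(\xi)$, where the sign is positive exactly when $G=F$. ∎

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $C_2$ such that, if $n\ge C_2M^3$ and $u\ge\exp(-c_0n/M^2)$, then the informed deviation of some strategic agent increases the accuracy by at least $u/n$.*

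*Proof.* Set $s=12qm/\gamma$, $Y=2sqm$, and $\kappa=Y^2K/R$. Then $\kappa=O(M(L+\ln n)/n)$. Since $\ln2\le L\le c_0n/M^2$ and $M\le(n/C_2)^{1/3}$, we have
$$\kappa=O\big(\sqrt{c_0}+C_2^{-1/3}\big)\sqrt{L/n}. \tag{8}$$
In particular, for small $c_0$ and large $C_2$, Lemma 3 applies and $s\le n$.

*Unilateral deviations.* The vector $v^*_\ell-v_\ell$ sums to zero and vanishes when agent $\ell$ lapses. Hence it is a shift, and its norm is at most $qm=Y/(2s)$. The gain from the informed deviation of agent $\ell$ is $\mathbb EF(T+v^*_\ell-v_\ell)-U$, which is zero for $\ell\notin S$. Let $\Delta$ be the average of these $n$ gains, and let $\bar y=\frac sn(T^*-T)$. Applying Lemma 3 to each agent, we get
$$s\Delta\ge\mathbb E\langle\Theta,\bar y\rangle-C_1u\kappa. \tag{9}$$

*A joint step.* Let $\Sigma_i=\bar y_1+\dots+\bar y_i$, and round $\bar y$ by setting
$$y_i=\lfloor\Sigma_i+\chi\rfloor-\lfloor\Sigma_{i-1}+\chi\rfloor .$$
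Then $y$ is a shift with $|y_i-\bar y_i|<1$ and $\|y\|_1\le sqm+m\le Y$. Its average over $\chi$ is $\bar y$. Applying Lemma 3 to $y$ and $-y$ and using (9), we obtain
$$2s\Delta\ge\mathbb E[F(T+y)-F(T-y)]-4C_1u\kappa. \tag{10}$$

*The step wins close elections.* Suppose that $g(T^*)\ge\gamma n/(2m)$, and let $\tau=s/n$. Then $g(\tau T^*)\ge6q$. We have $T+\bar y=(1-\tau)T+\tau T^*$ and $(1+\tau)T=(T-\bar y)+\tau T^*$, so superadditivity gives
$$g(T+\bar y)\ge(1-\tau)g(T)+6q,\qquad g(T-\bar y)\le(1+\tau)g(T)-6q.$$
Rounding changes $g$ by less than 2. Hence $F(T+y)=1$ whenever $g(T)\ge-2q$, and $F(T-y)=0$ whenever $g(T)\le2q$. So $F(T+y)-F(T-y)$ is non-negative, and it equals 1 if the election is close.

By (1) and (P3), the supposition on $T^*$ fails with probability at most $m^2e^{-n/(8M)}$. For small $c_0$ and large $C_2$, this is at most $u/n\le u\kappa$. Lemma 2 and (10) now give
$$2s\Delta\ge c_1u\sqrt{L/n}-(4C_1+2)u\kappa.$$
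By (8), we can choose $c_0$ and $C_2$ so that the right-hand side is at least $\frac12c_1u\sqrt{L/n}$. Since $s\le12M$, $L\ge\ln2$, and $n\ge C_2M^3$, it follows for large $C_2$ that $\Delta\ge u/n$. ∎

*Proof of Theorem 1.* Take $c_0$ from Lemma 4 and let $\lambda=c_0/M^2$. Since $q^2m^4/(\eta\gamma)^2\le M^2$, Lemma 1 requires only $O(M^8\ln M)$ agents. So, for large $C_0$, the conditions on $n$ in both lemmas hold.

Consider a profile with $U<1-e^{-\lambda n}$. If $U\le e^{-\lambda n}$, Lemma 1 gives a gain of at least $\lambda U/8\ge U/n$. Otherwise, Lemma 4 gives a gain of at least $\min\{U,1-U\}/n$. By (3), the gain is positive in both cases, so the profile is not an equilibrium. ∎

## 5 The Sample Complexity of Strategic Voting

We first return to the setting of Proposition 1, where sincere voting needs exponentially many agents.

**Theorem 2.** *Suppose that each opinion is uniform with probability $\eta\in(0,1/2]$ and Mallows with parameter $p$ otherwise. Let at least $\beta n$ agents be strategic, where $\beta>0$, and let the others be sincere. Put $M=4m^8/(\eta\beta^2(2p-1)^2)$. For every $k\in[m-1]$ and $\epsilon>0$, if*
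$$n\ge C_0M^9+c_0^{-1}M^2\ln(1/\epsilon)\quad\text{and}\quad\epsilon<1,$$
*then every neutral equilibrium of $k$-approval voting returns the ground truth ranking with probability at least $1-\epsilon$.*

*Proof.* We use the swapping argument of Caragiannis and Micha [2017]. If an opinion has $a_i$ above $a_{i+1}$, exchanging the two multiplies its Mallows probability by $\phi$. So, under Mallows noise, $\pi(i)<\pi(i+1)$ has probability $1/(1+\phi)$, and every vector $x$ satisfies
$$\mathbb E[x_{\pi(i)}-x_{\pi(i+1)}]=(1-\phi)\,\mathbb E\big[(x_{\pi(i)}-x_{\pi(i+1)})\mathbf 1\{\pi(i)<\pi(i+1)\}\big].$$
This is non-negative for sincere $x$. For $x_r=(m-r)/(m-1)$, it is at least $(2p-1)/(m-1)$. Uniform opinions contribute zero. Hence the agents have margin $\beta(2p-1)/(2m)$, and Theorem 1 applies. ∎

The next result shows that, for identical strategic agents, the margin assumption holds whenever voting can be made reliable at all.

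**Theorem 3.** *Fix a goal and a noise model $P$ with lapse rate $\eta$. Suppose that $n_0$ agents with noise $P$ can reach accuracy $1-1/(50q_0)$ for every ground truth, using some format with scores in $\{0,\dots,q_0\}$. They may use any independently randomized maps from their own opinions to votes, neutral or not.*

*Then, for every format with scores in $\{0,\dots,q\}$ and every $\epsilon\in(0,1/2]$, every neutral equilibrium of $n$ strategic agents with noise $P$ has accuracy at least $1-\epsilon$, provided that*
$$n\ge\mathrm{poly}(n_0,q_0,q,m,1/\eta)\ln(1/\epsilon).$$

*Proof.* Let $\epsilon_0=1/(50q_0)$. Fix a ground truth and a pair $(i,j)\in\Gamma$, and let $Z=T_i-T_j$ in the given election with $n_0$ agents. Ties are broken at random, so $\Pr[Z\le0]\le2\epsilon_0$. We claim that $\mathbb EZ\ge1/2$.

Suppose not, and let $X=Z-\mathbb EZ$ and $V=\mathbb EX^2$. Since $Z$ is an integer, $X>1/2$ except with probability at most $2\epsilon_0$. The Cauchy–Schwarz inequality gives
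$$\tfrac12\le2\,\mathbb EX^+=\mathbb E|X|=2\,\mathbb EX^-\le\sqrt{8\epsilon_0V},$$
so $V\ge1/(32\epsilon_0)$.

The variable $X$ is a sum of independent centered terms of absolute value at most $2q_0$, so $\mathbb EX^4\le3V^2+4q_0^2V$. By Hölder's inequality,
$$V^3\le(\mathbb E|X|)^2\,\mathbb EX^4\le8\epsilon_0V(3V^2+4q_0^2V).$$
As $24\epsilon_0\le1/2$, this yields $V\le64\epsilon_0q_0^2$. The two bounds on $V$ imply $(\epsilon_0q_0)^2\ge1/2048$, a contradiction.

Now choose the ground truth uniformly at random. The opinion of agent $\ell$ is then independent of $\pi_\ell$. Hence so is the vector $x^\ell$ that lists her scores by position in her opinion. Let $w=\frac1{q_0n_0}\sum_\ell\mathbb Ex^\ell\in[0,1]^m$. Averaging the claim over ground truths gives
$$\mathbb E_{\pi\sim P}[w_{\pi(i)}-w_{\pi(j)}]\ge\frac1{2q_0n_0}\qquad\text{for all }(i,j)\in\Gamma.$$
So any number of strategic agents with noise $P$ have margin $1/(2q_0n_0)$, and Theorem 1 applies. ∎

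Accurate profiles can also be reached by local moves. In *greedy best-response dynamics*, each step lets the strategic agent with the largest possible gain switch to a best response.

**Corollary 1.** *Under the assumptions of Theorem 1, greedy best-response dynamics reaches accuracy $1-\exp(-c_0n/M^2)$ from any initial profile within $O(n^2m\ln(m/\eta))$ steps.*

*Proof.* While $U\le1/2$, each step multiplies $U$ by at least $1+1/n$. By (3), this phase takes $O(n^2m\ln(m/\eta))$ steps. Afterwards, each step multiplies $1-U$ by at most $1-1/n$ until the target is reached, which takes $O(n^2)$ steps. ∎

## 6 Discussion

Let us consider agents who do use the names of the alternatives. To exclude the trivial equilibrium of Section 3, suppose that they *tremble*: each vote is independently replaced, with probability $\eta$, by a uniformly random element of $B$.

If agents maximize the average accuracy over ground truths, a familiar coordination failure remains (cf. [Myerson and Weber, 1993]). Take plurality voting over $\{a,b,c\}$ with Mallows noise, where the goal is to elect the best alternative. Let every agent vote for whichever of $a$ and $b$ she prefers. For small $\eta$ and large $n$, this is an equilibrium, although $c$ is almost never elected.

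To see this, let $Z$ be the lead of $a$ over $b$ among the other agents. For small $\eta$, it is exponentially less likely that $c$ comes within one vote of the lead than that $Z=0$ under the ground truth $abc$. The same holds for the event $|Z|\le1$ when $c$ is truly in the middle. So only the ground truths $abc$ and $bac$ matter, and an agent who prefers $a$ to $b$ gives them weights $1$ and $\phi$. Let $f$ be the distribution of $Z$ under $abc$, which satisfies $\phi f(1)\le f(-1)\le f(1)$. Up to negligible terms, her gain from voting for $a$ rather than $c$ is proportional to
$$f(0)+f(-1)-\phi(f(0)+f(1))\ge(1-\phi)f(0),$$
and her gain from voting for $b$ rather than $c$ is negative.

The failure disappears if agents care about the *worst* ground truth, as the definition of sample complexity does. Then neither the strategies nor the noise needs to be neutral.

**Theorem 4.** *Let $n\ge C_0M^9$ strategic agents tremble with probability $\eta\in(0,1/2]$, and let their opinions be independent and identically distributed given the ground truth. Suppose that some map $w$ from opinions to scores in $[0,1]$ for the alternatives satisfies $\mathbb E[w(a_i)-w(a_j)]\ge2\gamma$ for every ground truth and all $(i,j)\in\Gamma$. Let strategies be arbitrary randomized maps from opinions to $B$, and let each agent maximize the minimum accuracy over ground truths. Then every symmetric equilibrium has accuracy at least $1-\exp(-c_0n/M^2)$ for every ground truth.*

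*Proof.* Treat trembles as lapses. In the blind deviation, an agent casts a uniform element of $B$. In the informed deviation, she casts the $w$-shuffle of her intended vote, with $w$ evaluated at her opinion. Properties (P1)–(P3) then hold for each ground truth.

Suppose that the minimum accuracy $U$ is below the bound. Which of the two deviations the proof of Theorem 1 uses depends only on $U$, and by symmetry this deviation gives every agent the same gain. So a single deviation of agent 1 strictly improves the accuracy for all ground truths that attain the minimum. By using it with a small enough probability, she increases the minimum. ∎

Two questions remain open. First, the degree of our polynomial is large, and we have not tried to optimize it. The results separate polynomial from exponential sample complexity, but they do not give practical electorate sizes. What is the true gap between the best and the worst neutral equilibrium?

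Second, are lapses needed for Mallows noise with $p<1$? The plain Mallows model already has lapse rate $\min\{1/2,\phi^{\binom m2}\}$. So Theorem 1 shows that, for fixed $m$, the error of all its neutral equilibria vanishes exponentially in $n$ when all agents are strategic. However, the resulting threshold is exponential in $m^2$. We do not know whether a polynomial threshold holds in that model.

## References

[Ahn and Oliveros, 2016] David S. Ahn and Santiago Oliveros. Approval voting and scoring rules with common values. *Journal of Economic Theory*, 166:304–310, 2016.

[Austen-Smith and Banks, 1996] David Austen-Smith and Jeffrey S. Banks. Information aggregation, rationality, and the Condorcet jury theorem. *American Political Science Review*, 90(1):34–45, 1996.

[Barelli *et al.*, 2022] Paulo Barelli, Sourav Bhattacharya, and Lucas Siga. Full information equivalence in large elections. *Econometrica*, 90(5):2161–2185, 2022.

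[Bobkov and Götze, 1999] Sergey G. Bobkov and Friedrich Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields*, 114:245–277, 1999.

[Bouton and Castanheira, 2012] Laurent Bouton and Micael Castanheira. One person, many votes: Divided majority and information aggregation. *Econometrica*, 80(1):43–87, 2012.

[Caragiannis and Micha, 2017] Ioannis Caragiannis and Evi Micha. Learning a ground truth ranking using noisy approval votes. In *Proceedings of the 26th International Joint Conference on Artificial Intelligence (IJCAI)*, 2017.

[Caragiannis *et al.*, 2016] Ioannis Caragiannis, Ariel D. Procaccia, and Nisarg Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3):15, 2016.

[Chen *et al.*, 2026] Yiling Chen, Shi Feng, Grant Schoenebeck, and Fang-Yi Yu. Information elicitation by ordinal agreement. arXiv:2611.08366, 2026.

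[Chierichetti and Kleinberg, 2014] Flavio Chierichetti and Jon M. Kleinberg. Voting with limited information and many alternatives. *SIAM Journal on Computing*, 43(5):1615–1653, 2014.

[Crawford and Haller, 1990] Vincent P. Crawford and Hans Haller. Learning how to cooperate: Optimal play in repeated coordination games. *Econometrica*, 58(3):571–595, 1990.

[Csiszár, 1984] Imre Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3):768–793, 1984.

[Feddersen and Pesendorfer, 1997] Timothy Feddersen and Wolfgang Pesendorfer. Voting behavior and information aggregation in elections with private information. *Econometrica*, 65(5):1029–1058, 1997.

[Garg *et al.*, 2019] Nikhil Garg, Lodewijk L. Gelauff, Sukolsak Sakshuwong, and Ashish Goel. Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160, 2019.

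[Goertz and Maniquet, 2011] Johanna M. M. Goertz and François Maniquet. On the informational efficiency of simple scoring rules. *Journal of Economic Theory*, 146(4):1464–1480, 2011.

[Han *et al.*, 2023] Qishen Han, Grant Schoenebeck, Biaoshuai Tao, and Lirong Xia. The wisdom of strategic voting. In *Proceedings of the 24th ACM Conference on Economics and Computation (EC)*, 2023.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Laslier, 2009] Jean-François Laslier. The leader rule: A model of strategic approval voting in a large electorate. *Journal of Theoretical Politics*, 21(1):113–136, 2009.

[Mallows, 1957] C. L. Mallows. Non-null ranking models. *Biometrika*, 44:114–130, 1957.

[McLennan, 1998] Andrew McLennan. Consequences of the Condorcet jury theorem for beneficial information aggregation by rational agents. *American Political Science Review*, 92(2):413–418, 1998.

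[Myerson and Weber, 1993] Roger B. Myerson and Robert J. Weber. A theory of voting equilibria. *American Political Science Review*, 87(1):102–114, 1993.

[Young, 1988] H. Peyton Young. Condorcet's theory of voting. *American Political Science Review*, 82(4):1231–1244, 1988.
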